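# The range of the white noise approximation and the exact minimax risk in extreme value theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local experiments around a Pareto distribution are known to converge weakly to a white noise model. We index the alternatives by their von Mises functions and let the local parameter range over all functions obeying fixed $L_2$ and $L_\infty$ bounds, without any smoothness. The approximation is then uniform over all decision problems with loss in $[0,1]$ and $m_n$ actions if and only if $\log m_n=o(k_n)$, where $k_n$ is the effective number of extreme observations. We deduce that the asymptotic minimax risk for a positive extreme value index equals the minimax risk of the white noise model. This holds over Hall–Welsh type classes with a known regularly varying envelope of positive index, for monotone losses that vanish continuously at 0 and grow at most polynomially. Under zero-one loss the limit lies strictly between the two bounds computed by Drees (2001).

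*AMS subject classifications.* Primary 62B15, 62G32; secondary 62C20, 62G15.

*Key words and phrases.* Comparison of experiments, confidence intervals, deficiency, extreme value index, minimax risk, white noise, Wright–Fisher diffusion.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a heavy-tailed distribution function (d.f.) $F$ with extreme value index $\gamma=\gamma(F)>0$. How well $\gamma$ can be estimated depends on how fast the tail of $F$ approaches a Pareto tail. Extending the model of Hall and Welsh (1984), Drees (1998, 2001) expressed this speed by the class

$$
\mathscr F=\Big\{F \text{ d.f.}\ \Big|\ F^{-1}(1-t)=t^{-\gamma}\exp\Big(\int_t^1\frac{\eta(s)}{s}\,ds\Big),\ |\gamma-\gamma_1|\le\varepsilon,\ |\eta|\le u\Big\}. \tag{1.1}
$$

Here $\gamma_1>\varepsilon>0$, and $\eta$ is only required to be measurable. Throughout, the envelope $u$ is known, measurable, bounded, regularly varying at 0 with index $\rho>0$, and bounded away from 0 on every interval $[\delta,1]$. The optimal rate of convergence is $d_n$, where

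$$
d_n=u(t_n),\qquad nt_nd_n^2\to1. \tag{1.2}
$$

Drees (2001) proved that local experiments around a Pareto distribution converge weakly to a white noise model, like those of Low (1992) for density estimation. Weak convergence concerns finitely many alternatives at a time, so it transfers lower risk bounds but not upper ones. For zero-one loss, Drees bounded the white noise risk from below by one-dimensional submodels, following Donoho and Liu (1991) and Donoho (1994). For $u(t)=At^\rho$ he also constructed an estimator of $\gamma$ that attains the minimax *affine* risk. The two bounds are numerically close, but they do not determine the minimax risk.

Later work has taken other directions. Carpentier and Kim (2015) and Boucheron and Thomas (2015) found the optimal rates when $\rho$ is unknown. Sasaki and Wang (2024) studied uniformly valid confidence intervals in local classes of the type (1.1). Zhou (2026) treated tails whose second order term is a power with unknown exponent, by means of finite-dimensional local experiments.

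Upper bounds would transfer if the approximation held in Le Cam's distance. For density estimation this is the case under Hölder smoothness above $1/2$ [Nussbaum (1996), Brown, Carter, Low and Zhang (2004), Ray and Schmidt-Hieber (2018)], and it fails at $1/2$ [Brown and Zhang (1998)]. The class (1.1) has no smoothness at all. We shall see that the Le Cam distance does not tend to 0 even locally.

The purpose of this paper is to find out how far the white noise approximation extends nevertheless. In Section 2 we prove that it is uniform over local parameters bounded in $L_2$ and $L_\infty$, for all decision problems with loss in $[0,1]$ and $m_n$ actions, exactly when $\log m_n=o(nt_n)$. This requires a change of parametrization: with the one used by Drees, uniformity fails already for tests of two simple hypotheses. Section 3 deals with the white noise model and shows that neither of the two known bounds is ever sharp. In Section 4 we identify the asymptotic minimax risk over $\mathscr F$, for a class of losses that includes zero-one and quadratic loss. The limit is a white noise minimax risk, for which we have no closed form. The proofs are given in Section 5.

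## 2. Uniform approximation of local experiments

A d.f. $F$ on $[1,\infty)$ with positive density $f$ is determined by its von Mises function $g(x)=(1-F(x))/(xf(x))$ through

$$
1-F(x)=\exp\Big(-\int_1^x\frac{dy}{y\,g(y)}\Big).
$$

Pareto distributions correspond to constant $g$. Fix $\gamma_0,c,B>0$ and the sample size $n$, and put

$$
k=n/c,\qquad d=k^{-1/2}.
$$

In the estimation problem of Section 1 one takes $d=d_n$, so that $k\sim nt_n$.

Let $\mathscr B$ be the set of measurable functions $h$ on $[0,\infty)$ that vanish on $(c,\infty)$ and satisfy $\sup|h|\le B\gamma_0$ and $\|h\|\le B\gamma_0$, where $\|\cdot\|$ is the $L_2$ norm. Assume $dB\le1/2$. For $h\in\mathscr B$ let $P_h$ be the distribution with von Mises function

$$
g(x)=\gamma_0+d\,h(cx^{-1/\gamma_0}),\qquad x\ge1. \tag{2.1}
$$

With a standard Brownian motion $W$, let $Q_{h,\sigma}$ be the law of

$$
Y(t)=\int_0^th(s)\,ds+\sigma W(t),\qquad t\ge0. \tag{2.2}
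$$

We compare the experiments $\mathscr E_n=(P_h^n)_{h\in\mathscr B}$ and $\mathscr G_n=(Q_{h,\gamma_0})_{h\in\mathscr B}$.

The $m$-deficiency $\delta_m(\mathscr E,\mathscr G)$ [see Torgersen (1991)] is the infimum of all $\delta\ge 0$ with the following property. For every decision problem with $m$ actions and loss in $[0,1]$, and every randomized rule in $\mathscr G$, some randomized rule in $\mathscr E$ has a risk that is larger by at most $\delta$, at all parameters simultaneously. Let $\Delta_m$ be the maximum of $\delta_m(\mathscr E,\mathscr G)$ and $\delta_m(\mathscr G,\mathscr E)$. It increases with $m$ and is bounded by the Le Cam distance.

**Theorem 2.1.** *There is a constant $C$, depending only on $B$, such that for all $n,c,\gamma_0$ with $dB\le1/2$ and all $m\ge2$,*

$$
\Delta_m(\mathscr E_n,\mathscr G_n)\le C\Big(\frac{\log m}{k}\Big)^{1/5}.
$$

We do not claim that the exponent $1/5$ is optimal. The range of $m$, however, cannot be enlarged.

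**Theorem 2.2.** *Fix $B$ and $\gamma_0$, and suppose that $c=c_n\ge2$ and $k_n=n/c_n\to\infty$. If $\liminf k_n^{-1}\log m_n>0$, then*

$$
\liminf_{n\to\infty}\delta_{m_n}(\mathscr E_n,\mathscr G_n)>0\quad\text{and}\quad\liminf_{n\to\infty}\delta_{m_n}(\mathscr G_n,\mathscr E_n)>0.
$$

*Hence $\Delta_{m_n}(\mathscr E_n,\mathscr G_n)\to0$ if and only if $\log m_n=o(k_n)$. In particular, the Le Cam distance does not tend to $0$.*

**Remark 2.1.** The alternatives of Drees (2001) have the quantile function $F_{n,h}^{-1}(1-t)=t^{-\gamma_0}\exp(d\int_t^1h(cs)s^{-1}ds)$. This is the quantile function of $P_{\tilde h}$, where $\tilde h=h\circ\psi^{-1}$ on $(0,c]$ and

$$
\psi(s)=s\exp\Big(-\frac d{\gamma_0}\int_s^c\frac{h(r)}r\,dr\Big).
$$

Let $h\in L_2$ be fixed and bounded, $c\to\infty$ and $d\to0$. Then $\psi(s)/s$ and $\psi'(s)$ tend to 1 uniformly on $[\delta,c]$ for each $\delta>0$. Approximating $h$ by continuous functions with compact support, we get $\|\tilde h-h\|\to0$. For a finite parameter set, convergence in $\Delta_m$ for all $m$ is the same as weak convergence. Thus Theorem 2.1 contains Theorem 2.1 of Drees (2001) for bounded local parameters, which are the ones used in his bounds for $\mathscr F$.

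**Remark 2.2.** Theorem 2.1 becomes false, even for $m=2$, if $P_h$ is replaced by $F_{n,h}$. Let $c\ge3$, $d\to0$ and $\omega=\gamma_0/(d\log\frac32)$, and put

$$
h_1(s)=(-1)^{\lfloor\omega\log s\rfloor}1_{(1,2]}(s),\qquad h_2=h_1+1_{(2,3]}.
$$

On $(1,2]$ the associated time changes satisfy $\omega\log\psi_1(s)=\omega\log s+O(d)$ and $\omega\log\psi_2(s)=\omega\log s-1+O(d)$. So $\tilde h_1-h_1$ and $\tilde h_2+h_1-1_{(2,3]}$ tend to 0 in $L_2$, and $\|\tilde h_1-\tilde h_2\|^2\to5$, whereas $\|h_1-h_2\|=1$. Write $\Phi$ for the standard normal d.f. By Theorem 2.1, the least average error in testing $F_{n,h_1}$ against $F_{n,h_2}$ tends to $\Phi(-\sqrt5/(2\gamma_0))$. For $Q_{h_1,\gamma_0}$ against $Q_{h_2,\gamma_0}$ it equals $\Phi(-1/(2\gamma_0))$.

Theorem 2.1 rests on the following Gaussian approximation. Its error does not depend on the dimension, which in the application is the number of atoms of a prior.

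**Proposition 2.1.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered random vectors in $\mathbb R^N$ with $nE\zeta_{1\theta}^4\le\kappa^2$ for every coordinate $\theta$, where $\kappa>0$. Let $S=\sum_i\zeta_i$, and let $G$ be centered normal with the same covariance. For a probability vector $\pi$, an integer $m\ge2$ and functions $f_{j\theta}\in C^2(\mathbb R)$ with $|f_{j\theta}'|\le1$ and $0\le f_{j\theta}''\le1$, put*

$$
\Psi(x)=\max_{j\le m}\sum_{\theta=1}^N\pi_\theta f_{j\theta}(x_\theta).
$$

*Then $|E\Psi(S)-E\Psi(G)|\le2\kappa+4(\kappa^2\log m)^{1/4}$.*

The proof smooths the maximum exponentially, as in Chernozhukov, Chetverikov and Kato (2013), and then passes to the envelope of Moreau (1965). Together the two operations control the Hessian in the Hilbert–Schmidt norm. The sum is handled by a martingale embedding, an idea taken from Eldan, Mikulincer and Zhai (2020). We use a Wright–Fisher diffusion as the embedding, so that fourth moments suffice.

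## 3. The minimax risk in the white noise model

Let $\mathscr L$ be the class of nondecreasing functions $\ell:[0,\infty)\to[0,\infty)$ of at most polynomial growth with $\ell(0+)=0$. It contains the powers $x^p$, $p>0$, and the zero-one losses $\ell_a=1_{(a,\infty)}$, $a>0$. The local counterpart of $\mathscr F$ is

$$
\mathscr H_\rho=\{h\in L_2[0,\infty)\mid h\text{ bounded},\ |h(s)-h(0)|\le s^\rho\text{ for }s>0\}.
$$

Define

$$
R(\ell,\sigma)=\inf_T\sup_{h\in\mathscr H_\rho}E_{h,\sigma}\,\ell(|T-h(0)|), \tag{3.1}
$$

where $T$ runs through the randomized estimators in model (2.2).

The set $\mathscr H_\rho$ is unbounded, so Theorem 2.1 does not apply to it directly. For $B\in\mathbb N$ let $\mathscr H_{\rho,B}$ consist of those $h\in\mathscr H_\rho$ with $|h(0)|\le B$ that vanish on $(B^{1/\rho},\infty)$. Let $R_B(\ell,\sigma)$ be the minimax risk over this set.

**Proposition 3.1.** *Let $\ell\in\mathscr L$ and $\sigma,\lambda>0$.*

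(i) *If $\ell\le1$, then $R_B(\ell,\sigma)\le R(\ell,\sigma)\le R_B(\ell,\sigma)+(2+\sigma)/(2B)$.*

(ii) *If $\ell$ is bounded, then $R(\ell,\cdot)$ is continuous and $R(\ell(\lambda\,\cdot),\sigma)=R(\ell,\lambda^{1+1/(2\rho)}\sigma)$.*

(iii) *$R(\ell\wedge L,\sigma)\uparrow R(\ell,\sigma)<\infty$ as $L\to\infty$.*

We recall the two bounds of Drees (2001), Section 3, for zero-one loss. Let $h_\xi(s)=(\xi-s^\rho)_+$. The lower bound $R_{\rm low}(a,\sigma)$ is the supremum over $\xi>0$ of the minimax risks on the segments $\{\lambda h_\xi\mid|\lambda|\le1\}$. The upper bound $R_{\rm aff}(a,\sigma)$ is the minimax risk among affine estimators. By Theorem 3.1 of that paper it is attained by

$$
T_{\rm aff}=\int K\,dY,\qquad K=\frac{h_\xi}{\int h_\xi},\qquad\text{where}\quad \xi^{1+1/\rho}=\frac{\sigma^2(\rho+1)}a\log\frac{\xi+a}{\xi-a}. \tag{3.2}
$$

**Theorem 3.1.** *For all $a,\sigma,\rho>0$,*

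$$
R_{\rm low}(a,\sigma)<R(\ell_a,\sigma)<R_{\rm aff}(a,\sigma).
$$

The upper inequality comes from a small, bounded, nonlinear correction of $T_{\rm aff}$. Sacks and Strawderman (1982) used perturbations of this kind to improve minimax linear estimators under quadratic loss.

## 4. The exact minimax risk for the extreme value index

We return to the global model (1.1) and write $\gamma^+=\gamma_1+\varepsilon$.

**Theorem 4.1.** *Let $u$ satisfy the conditions stated after (1.1), let $d_n$ be given by (1.2), and let $\ell\in\mathscr L$. Then*

$$
\lim_{n\to\infty}\ \inf_{\hat\gamma_n}\ \sup_{F\in\mathscr F}E_F\,\ell\Big(\frac{|\hat\gamma_n-\gamma(F)|}{d_n}\Big)=R(\ell,\gamma^+),
$$

*whether or not randomized estimators are admitted.*

For zero-one loss and $u(t)=At^\rho$, the lower bound in Theorem 4.1 is essentially Corollary 2.2 of Drees (2001), who also indicated its extension to other losses and envelopes. What is new is that this bound is attained.

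In particular, the minimax mean squared error over $\mathscr F$ is asymptotic to $d_n^2R(x^2,\gamma^+)$. For zero-one loss and $u(t)=At^\rho$, Theorem 4.2 of Drees (2001) gives an estimator whose maximal risk tends to $R_{\rm aff}(a,\gamma^+)$. By Theorems 3.1 and 4.1, this estimator is not asymptotically minimax for any $a$ and $\rho$.

Proposition 3.1(ii) shows that $R(\ell_a,\gamma^+)$ is continuous in $a$. We therefore obtain the following result on confidence intervals.

**Corollary 4.1.** *Let $0<\alpha<1$ and $a>0$. Under the conditions of Theorem 4.1, intervals $[\hat\gamma_n-ad_n,\hat\gamma_n+ad_n]$ with asymptotic coverage at least $\alpha$, uniformly on $\mathscr F$, exist if and only if $R(\ell_a,\gamma^+)\le1-\alpha$. If $R_{\rm aff}(a',\gamma^+)=1-\alpha$, then they exist for some $a<a'$.*

**Remark 4.1.** The estimators that attain the limit depend on $u$ and $\ell$, and they are obtained by an existence argument. At the usual confidence levels their advantage is small. In the cases of Table 1 of Drees (2001), the affine intervals are within about one percent of the shortest possible length.

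## 5. Proofs

We often use that the total variation distance between $Q_{h,\sigma}$ and $Q_{h',\sigma}$ is at most $\|h-h'\|/\sigma$.

**Proof of Proposition 2.1.** Drop the coordinates with $\pi_\theta=0$ and change variables to $y_\theta=\pi_\theta^{1/2}x_\theta$, keeping the letters $\zeta,S,G,\Psi$. Then $\Psi=\max_j\Psi_j$, where $|\nabla\Psi_j|\le1$ and $\nabla^2\Psi_j$ is diagonal with entries in $[0,1]$. Moreover, for $\zeta=\zeta_1$,

$$
nE\zeta_\theta^4\le\pi_\theta^2\kappa^2,\qquad nE|\zeta|^4\le\kappa^2. \tag{5.1}
$$

We may assume that $\zeta$ has finite support. Indeed, conditional expectations on finite $\sigma$-fields preserve (5.1) and approximate $\zeta$ in $L_2$, and $\Psi$ is Lipschitz.

*Step 1: smoothing.* For $\beta,\delta>0$ put

$$
\Psi_\beta=\frac1\beta\log\sum_{j\le m}e^{\beta\Psi_j},\qquad \Xi(y)=\min_z\Big\{\Psi_\beta(z)+\frac{|y-z|^2}{2\delta}\Big\}.
$$

The function $\Psi_\beta$ is convex and 1-Lipschitz, and $0\le\Psi_\beta-\Psi\le\beta^{-1}\log m$. Hence

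$$
-\delta/2\le\Xi-\Psi\le\beta^{-1}\log m. \tag{5.2}
$$

With weights $w_j\propto e^{\beta\Psi_j}$ we have $\nabla^2\Psi_\beta=H_1+H_2$. Here $H_1=\sum_jw_j\nabla^2\Psi_j$ is diagonal with entries in $[0,1]$, and $H_2$ is $\beta$ times the covariance matrix of the vectors $\nabla\Psi_j$ under $w$. So $H_2$ is positive semidefinite with trace at most $\beta$.

The minimizer $z=z(y)$ solves $z+\delta\nabla\Psi_\beta(z)=y$ and is continuously differentiable in $y$. Also $\nabla\Xi(y)=(y-z)/\delta=\nabla\Psi_\beta(z)$. Thus $\Xi\in C^2$, and $\nabla^2\Xi=H'+H''$ with

$$
H'=\frac{I-(I+\delta H_1)^{-1}}\delta,\qquad H''=\frac{(I+\delta H_1)^{-1}-(I+\delta H_1+\delta H_2)^{-1}}\delta,
$$

where $H_1,H_2$ are evaluated at $z$. The eigenvalues of $H''$ lie in $[0,1/\delta]$. Furthermore

$$
H''=(I+\delta H_1)^{-1}H_2(I+\delta H_1+\delta H_2)^{-1},
$$

and the outer factors have operator norm at most 1, so $\operatorname{tr}H''\le\beta$. Consequently,

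$$
H'\text{ is diagonal with entries in }[0,1],\qquad\|H''\|_{\rm HS}\le(\beta/\delta)^{1/2}. \tag{5.3}
$$

*Step 2: embedding.* Let $\zeta$ take the values $y_a$ with probabilities $p_a$. Let $p(t)$ be the neutral Wright–Fisher diffusion started at $(p_a)$. This is a continuous martingale in the simplex with

$$
d\langle p_a,p_b\rangle_t=p_a(t)\big(1_{\{a=b\}}-p_b(t)\big)\,dt;
$$

for its existence see Ethier and Kurtz (1986), Chapters 8 and 10. Itô's formula gives $Ep_a(t)p_b(t)=e^{-t}p_ap_b$ for $a\ne b$. Hence $p(t)$ converges to a vertex, which is the $a$th one with probability $p_a$.

The bounded martingale $M(t)=\sum_ap_a(t)y_a$ therefore starts at 0, and $M(\infty)$ has the law of $\zeta$. Its quadratic variation has the density

$$
\Gamma(t)=\tfrac12\sum_{a\neq b}p_a(t)p_b(t)(y_a-y_b)(y_a-y_b)^\top .
$$

Thus $E\Gamma(t)=e^{-t}\operatorname{Cov}\zeta$. With an independent copy $\zeta'$ of $\zeta$, Jensen's inequality yields

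$$
E\|\Gamma(t)\|_{\rm HS}^2\le\tfrac14e^{-t}E|\zeta-\zeta'|^4\le4e^{-t}E|\zeta|^4,
$$

and likewise $E\Gamma_{\theta\theta}(t)^2\le4e^{-t}E\zeta_\theta^4$.

Take $n$ independent copies $(M_i,\Gamma_i)$ and put $\Omega(t)=\sum_i(\Gamma_i(t)-E\Gamma_i(t))$. By independence and (5.1),

$$
E\|\Omega(t)\|_{\rm HS}\le2\kappa e^{-t/2},\qquad\sum_\theta E|\Omega_{\theta\theta}(t)|\le2\kappa e^{-t/2}. \tag{5.4}
$$

*Step 3: interpolation.* Let $v(t,y)=E\,\Xi(y+e^{-t/2}G)$. Gaussian integration by parts gives $\partial_tv=-\frac12e^{-t}\operatorname{tr}(\operatorname{Cov}(G)\nabla^2v)$. By Itô's formula,

$$
E\,\Xi(S)-E\,\Xi(G)=\frac12\int_0^\infty E\operatorname{tr}\Big(\nabla^2v\big(t,\textstyle\sum_iM_i(t)\big)\,\Omega(t)\Big)\,dt.
$$

The matrix $\nabla^2v$ is an average of Hessians of $\Xi$, so it also splits as in (5.3). By (5.4), the right-hand side is at most $2\kappa(1+(\beta/\delta)^{1/2})$ in absolute value. Together with (5.2),

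$$
|E\Psi(S)-E\Psi(G)|\le\beta^{-1}\log m+\delta/2+2\kappa\big(1+(\beta/\delta)^{1/2}\big).
$$

Choose $\delta=(\kappa^2\log m)^{1/4}$ and $\beta=\delta^{-1}\log m$. ∎

In the next three proofs we take $\gamma_0=1$. This is achieved by passing to $X_i^{1/\gamma_0}$, $Y/\gamma_0$ and $h/\gamma_0$. Expectations refer to $h=0$, and $C$ denotes constants that depend only on $B$.

The variables $Z_i=\log X_i$ are then standard exponential. For bounded $\mu$ put $\mathscr D\mu(z)=\mu(z)-\int_0^z\mu$. Integration by parts gives the first two of the relations

$$
E\,\mathscr D\mu(Z_1)=0,\qquad E\,\mathscr D\mu(Z_1)\mathscr D\nu(Z_1)=E\mu(Z_1)\nu(Z_1),\qquad E\,\mathscr D\mu(Z_1)^4\le5^4E\mu(Z_1)^4 \tag{5.5}
$$

[cf. Efron and Johnstone (1990)]. For the third, let $J=\int_0^{Z_1}|\mu|$. Then $EJ^4=4E(J^3|\mu(Z_1)|)$, so Hölder's inequality gives $EJ^4\le4^4E\mu(Z_1)^4$, and Minkowski's inequality applies.

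Now let

$$
w_h(z)=h(ce^{-z}),\qquad S_h=-d\sum_{i=1}^n\mathscr Dw_h(Z_i),\qquad L_h=dP_h^n/dP_0^n .
$$

Substituting $s=ce^{-z}$, we find for $h,h'\in\mathscr B$ and $q\geq2$

$$
ES_hS_{h'}=\int hh',\qquad nd^qE|w_h(Z_1)|^q=d^{q-2}\int|h|^q\le d^{q-2}B^q. \tag{5.6}
$$

**Lemma 5.1.** *If $dB\le1/20$ and $h\in\mathscr B$, then*

$$
E\big|\log L_h-S_h+\tfrac12\|h\|^2\big|\le Cd,\qquad EL_h^5\le C.
$$

**Proof.** Write $w=w_h$. Under $P_h$, the variable $Z_1$ has hazard rate $1/(1+dw)=1+\mu$, where $|\mu|\le2d|w|\le1/10$. The likelihood ratio of one observation is $r(z)=(1+\mu(z))\exp(-\int_0^z\mu)$. Hence

$$
\log L_h-S_h=\sum_i\mathscr D(\mu+dw)(Z_i)+\sum_i\big(\log(1+\mu)-\mu\big)(Z_i).
$$

Since $|\mu+dw|\le2d^2w^2$, the first sum has second moment at most $Cd^2$ by (5.5) and (5.6). The terms of the second sum are $-\frac12d^2w^2+O(d^3|w|^3)$. Moreover, $\sum_id^2w^2(Z_i)$ has mean $\|h\|^2$ and variance at most $Cd^2$. This proves the first bound.

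The function $(1+5\mu(z))\exp(-z-5\int_0^z\mu)$ is a probability density, so

$$
Er(Z_1)^5-1=\int_0^\infty\big((1+\mu)^5-1-5\mu\big)(z)\,\exp\Big(-z-5\int_0^z\mu\Big)dz.
$$

With $s=ce^{-z}$, the bounds on $\sup|h|$ and $\|h\|$ give

$$
5\int_0^z|\mu|\le10d\int_s^c\frac{|h(x)|}{x}\,dx\le\tfrac12\big(1+\log^+(1/s)\big).
$$

Therefore $Er(Z_1)^5-1\le Cn^{-1}\int h^2(s)\max(1,s^{-1/2})\,ds\le C/n$, which yields the second bound. ∎

**Proof of Theorem 2.1.** We may assume $dB\le1/20$ and $d^2\log m\le1$, since otherwise the bound is trivial for large $C$.

Both experiments are dominated. In each of them the rules with $m$ actions form a weak\* compact convex set, on which the risk at any parameter is continuous and affine. By the minimax theorem of Fan (1953), it suffices to compare the Bayes risks for priors $\pi$ with finite support $\{h_1,\dots,h_N\}$.

Let $U_{j\theta}\in[0,1]$ be one minus the loss of action $j$ at $h_\theta$. One minus the Bayes risk in $\mathscr E_n$ equals

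$$
E\max_{j\le m}\sum_\theta\pi_\theta U_{j\theta}L_{h_\theta}. \tag{5.7}
$$

In $\mathscr G_n$ the same formula holds with $L_h$ replaced by $\exp(G_h-\|h\|^2/2)$, where $G_h=\int h\,dW$. By (5.6), the processes $(S_h)$ and $(G_h)$ have the same covariance.

For $K\ge1$ define $\varphi$ by $\varphi''(x)=\min(e^x,K^2e^{-x})$ and $\varphi(-\infty)=\varphi'(-\infty)=0$. Then $0\le\varphi(x)\le e^x$, with $\varphi(x)=e^x$ for $e^x\le K$. Also $0\le\varphi'\le2K$ and $0\le\varphi''\le K$. By Lemma 5.1,

$$
E\big|L_h-\varphi(S_h-\tfrac12\|h\|^2)\big|\le EL_h1_{\{L_h>K\}}+CKd\le CK^{-4}+CKd.
$$

The corresponding error in $\mathscr G_n$ is at most $CK^{-4}$.

Apply Proposition 2.1 with $\zeta_{i\theta}=-d\,\mathscr Dw_{h_\theta}(Z_i)$ and

$$
f_{j\theta}(x)=U_{j\theta}\,\varphi(x-\tfrac12\|h_\theta\|^2)/(2K).
$$

By (5.5) and (5.6) we may take $\kappa=25B^2d$. The two Bayes risks thus differ by at most $CK^{-4}+CK(d^2\log m)^{1/4}$. Take $K=(d^2\log m)^{-1/20}$. ∎

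**Proof of Theorem 2.2.** As in Brown and Zhang (1998), we compare Bayes risks under a prior made of independent signs.

Fix $b\in(0,B]$ and $\lambda\in\frac12\mathbb N$, and let $D=\lfloor k_n/\lambda\rfloor$. If $\lambda$ is large enough, then $2^D\le m_n$ eventually. Divide $(1,2]$ into intervals $I_1,\dots,I_D$ of equal length. Let $\omega$ be uniform on $\{-1,1\}^D$, and put $h_\omega=b\sum_j\omega_j1_{I_j}\in\mathscr B$. The actions are the vectors $\tau\in\{-1,1\}^D$. The loss is 0 if $\sum_j\tau_j\omega_j>0$, and 1 otherwise.

Let $J_j=\{z\mid ce^{-z}\in I_j\}$. Then $S_{h_\omega}=\sum_j\omega_jT_j$, where

$$
T_j=-db(N_j-A_j),\qquad N_j=\sum_i1_{J_j}(Z_i),\qquad A_j=\sum_i\operatorname{Leb}(J_j\cap[0,Z_i]).
$$

Both $N_j$ and $A_j$ have mean $\lambda_n=k_n/D\to\lambda$. Each summand of $A_j$ is at most $1/D$, and it is nonzero with probability at most $2/c$. Hence $\operatorname{Var}A_j\le2k_n/D^2$, and $\sum_j(A_j-\lambda_n)^2=O_P(1)$.

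The $N_j$ are exchangeable multinomial counts with bounded moments of every order. Any two of them converge in law to independent copies of a Poisson variable $N$ with mean $\lambda$. By Chebyshev's inequality, and because $\max_jN_j=O_P(D^{1/4})$, we have in probability

$$
\max_j|T_j|\to0,\qquad\sum_jT_j^2\to b^2,\qquad D^{-1/2}\sum_j|T_j|\to b\mu_\lambda, \tag{5.8}
$$

where $\mu_\lambda=\lambda^{-1/2}E|N-\lambda|$. In $\mathscr G_n$ the same relations hold for $T_j=b\int_{I_j}dW$, with $\mu_\infty=(2/\pi)^{1/2}$ in place of $\mu_\lambda$.

Let $\Lambda_\omega=\prod_je^{\omega_jT_j}/\cosh T_j$, and take $\omega$ independent of the data. Lemma 5.1 and (5.8) show that $\Lambda_\omega/L_{h_\omega}\to1$ in probability. Both variables have mean 1, and $L_{h_\omega}$ is uniformly integrable. So

$$
E|L_{h_\omega}-\Lambda_\omega|=2E(L_{h_\omega}-\Lambda_\omega)_+\to0,
$$

and we may replace $L_{h_\omega}$ by $\Lambda_\omega$ in (5.7).

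Under the weights $2^{-D}\Lambda_\omega$ the signs $\omega_j$ are independent with means $\tanh T_j$. By the Berry–Esseen theorem, the event $\{\sum_j\tau_j\omega_j>0\}$ has weight

$$
\Phi\Big(D^{-1/2}\sum_j\tau_j\tanh T_j\Big)+o_P(1),
$$

uniformly in $\tau$. Maximizing over $\tau$, we see that (5.7) tends to $\Phi(b\mu_\lambda)$. In the same way its Gaussian counterpart tends to $\Phi(b\mu_\infty)$.

Finally, $E|N-\lambda|=2\lambda P\{N=\lfloor\lambda\rfloor\}$, and Stirling's series gives

$$
\frac{\mu_\lambda}{\mu_\infty}=\begin{cases}1-1/(12\lambda)+O(\lambda^{-2}),&\lambda\in\mathbb N,\\ 1+1/(24\lambda)+O(\lambda^{-2}),&\lambda\in\mathbb N+\frac12.\end{cases}
$$

For large integers $\lambda$ the limiting Bayes risk is thus strictly smaller in $\mathscr G_n$. For large half-integers it is strictly smaller in $\mathscr E_n$. This bounds both deficiencies away from 0. The stated equivalence follows from Theorem 2.1 by passing to subsequences. ∎

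The remaining proofs use three elementary devices.

*Random grids.* This is a randomized form of Le Cam's discretization of a preliminary estimator [Le Cam (1986)]. Let $B\in\mathbb N$, and let $V$ be uniform on $\{1,\dots,2B\}$ and independent of the data. Denote by $[x]_V$ the point of $V+2B\mathbb Z$ with $-B\le x-[x]_V<B$. Each integer is a cell boundary for exactly one value of $V$, so

$$
P\{[x]_V\ne[y]_V\}\le\frac{1+|x-y|}{2B}. \tag{5.9}
$$

*Rounding.* For $\lambda>1$, $\delta>0$ and $x\ge0$, distinguishing whether $x\ge\delta/(\lambda-1)$ gives

$$
\ell(x+\delta)\le\ell(\lambda x)+\ell\big(\lambda\delta/(\lambda-1)\big). \tag{5.10}
$$

*Clipping.* Let $T'$ be the projection of $T$ onto $[\bar\theta-J,\bar\theta+J]$, and let $e=|\bar\theta-\theta|$. If $e\le J$, then $|T'-\theta|\le\min(|T-\theta|,2J)$. Otherwise $|T'-\theta|\le2e$. Hence

$$
\ell(|T'-\theta|)\le\ell(|T-\theta|)\wedge\ell(2J)+\ell(2e)1_{\{e>J\}}. \tag{5.11}
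$$

**Proof of Proposition 3.1.** (i) The first inequality is clear. Let $M=B^{1/\rho}$, and let $T$ be an estimator for the submodel $\mathscr H_{\rho,B}$. By sufficiency we may assume that $T$ uses only $(Y(t))_{t\le M}$. In the full model put $\theta^\circ=[Y(1)]_V$ and use

$$
\theta^\circ+T\big((Y(t)-\theta^\circ t)_{t\le M}\big).
$$

Since $E|Y(1)-h(0)|\le1+\sigma$, (5.9) shows that $\theta^\circ$ differs from $\theta^*=[h(0)]_V$ with probability at most $(2+\sigma)/(2B)$. The point $\theta^*$ is independent of $Y$, and $(h-\theta^*)1_{[0,M]}\in\mathscr H_{\rho,B}$. So with $\theta^*$ in place of $\theta^\circ$, the risk is at most the maximal risk of $T$ on $\mathscr H_{\rho,B}$.

(ii) Assume $\ell\le1$. Passing to $Y/\sigma$ shows that

$$
|R_B(\ell,\sigma)-R_B(\ell,\sigma')|\le|1/\sigma-1/\sigma'|\sup_{h\in\mathscr H_{\rho,B}}\|h\|.
$$

By (i), $R(\ell,\cdot)$ is a locally uniform limit of continuous functions. Next, the process $\lambda^{1+1/\rho}Y(\lambda^{-1/\rho}t)$ has drift $\lambda h(\lambda^{-1/\rho}\,\cdot)$ and noise level $\lambda^{1+1/(2\rho)}\sigma$. This transformation of the drift maps $\mathscr H_\rho$ onto itself and multiplies $h(0)$ by $\lambda$. The scaling relation follows.

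(iii) Apply (5.11) with $\bar\theta=Y(1)$. All moments of $Y(1)-h(0)$ are bounded on $\mathscr H_\rho$, so the expectation of the last term tends to 0 uniformly as $J\to\infty$. ∎

**Proof of Theorem 3.1.** *Upper inequality.* With $\xi$ and $K$ from (3.2), let $s_0=\xi^{1/\rho}$ and $Z=Y(s_0)/s_0-T_{\rm aff}$. Put $\eta=h-h(0)$. The pair $(T_{\rm aff}-h(0),Z)$ is normal with mean

$$
(b,z)=\Big(\int_0^{s_0}K\eta,\ \int_0^{s_0}(s_0^{-1}-K)\eta\Big).
$$

Its covariance matrix does not depend on $h$. It is nonsingular because $K$ is not constant on $[0,s_0]$, and its off-diagonal entry is $\sigma^2(s_0^{-1}-\|K\|^2)<0$.

As $\eta$ varies subject to $|\eta(s)|\le s^\rho$, the mean ranges over a compact symmetric set $\mathscr M$. Since $K>0$ on $[0,s_0)$, the maximum of $|b|$ on $\mathscr M$ is attained only at the two points $\pm(b^*,z^*)$ that belong to $\eta(s)=\pm s^\rho$.

Let $f_{b,z}$ be the density of the pair, and put

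$$
q(x)=f_{b^*,z^*}(a,x)-f_{b^*,z^*}(-a,x),\qquad\chi(x)=q(x)-q(-x).
$$

The function $q$ is the convolution of a centered normal density with a signed measure $p_+\delta_{\mu_+}-p_-\delta_{\mu_-}$, where $p_\pm>0$. The conditional means $\mu_+$ and $\mu_-$ differ because the pair is correlated. Such a measure is not symmetric about 0, so $q$ is not even. Thus $\chi$ is bounded, odd and not identically zero.

The risk of the estimator $T_{\rm aff}-t\chi(Z)$ equals

$$
r(t,b,z)=1-\int_{\mathbb R}\int_{-a+t\chi(x)}^{a+t\chi(x)}f_{b,z}(y,x)\,dy\,dx.
$$

Both $r$ and $\partial_tr$ are jointly continuous, and $r(t,-b,-z)=r(t,b,z)$. Moreover,

$$
\partial_tr\big(0,\pm(b^*,z^*)\big)=-\int\chi q=-\frac12\int\chi^2<0.
$$

So $\partial_tr$ is bounded above by a negative constant for small $t$ and for $(b,z)$ in an open neighborhood of these two points. The risk $r(0,b,z)$ is a strictly increasing function of $|b|$. Its maximum on $\mathscr M$ is therefore $R_{\rm aff}$, and its maximum on the rest of $\mathscr M$ is strictly smaller. Hence $\max_{\mathscr M}r(t,\cdot)<R_{\rm aff}$ for small $t>0$.

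*Lower inequality.* Write $R=R(\ell_a,\sigma)<1$. We first show that $R_B<R$ for every $B$.

Let $T$ have maximal risk at most $R+\tau$ on $\mathscr H_\rho$, where $\tau<(1-R)/2$. Under $h^*=h_{B+3a}$ the event $A=\{T>B+a\}$ has probability at least $(1-R)/2$. For $h\in\mathscr H_{\rho,B}$, the Cauchy–Schwarz inequality gives

$$
Q_{h,\sigma}(A)\ge Q_{h^*,\sigma}(A)^2\exp(-\|h^*-h\|^2/\sigma^2)\ge p,
$$

with $p>0$ independent of $h$ and $\tau$. On $A$ the estimator $T$ misses $h(0)$ by more than $a$. Replace it there by a point drawn uniformly from an $a$-net of $[-B,B]$ with $J$ points. This lowers the risk on $\mathscr H_{\rho,B}$ by at least $p/J$. Hence $R_B\le R-p/J$, and in particular $R>0$.

For $\xi\le B$ the segment $\{\lambda h_\xi\}$ lies in $\mathscr H_{\rho,B}$. On any segment the estimator $\xi\int h_\xi\,dY/\|h_\xi\|^2$ has a centered normal error, with variance proportional to $\xi^{-1/\rho}$. Its risk is below $R/2$ for all $\xi>B$ if $B$ is large. Thus $R_{\rm low}\le\max(R_B,R/2)<R$. ∎

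**Proof of Theorem 4.1.** Let $r_n$ be the minimax risk in the statement. We assume $\ell\le1$ until Step 5. The uniform convergence theorem [Bingham, Goldie and Teugels (1987), Theorem 1.5.2], applied to $u$ and to $1/u$, gives for each $s_0>0$

$$
\sup_{0<s\le s_0}\Big|\frac{u(st_n)}{d_n}-s^\rho\Big|\to0,\qquad\sup_{s_0\le s\le1/t_n}\Big|\frac{d_n}{u(st_n)}-s^{-\rho}\Big|\to0. \tag{5.12}
$$

We also use that a quantile function of the form (1.1), with $\gamma+\eta$ bounded away from 0, corresponds to the von Mises function $g(F^{-1}(1-t))=\gamma+\eta(t)$.

*Step 1: the lower bound.* Fix $\gamma_0$ with $|\gamma_0-\gamma_1|<\varepsilon$, $B\in\mathbb N$ and $\alpha\in(0,1/2)$. Put $c=nd_n^2\sim1/t_n$ and $M'=(B/(1-\alpha))^{1/\rho}$. For $h\in\mathscr H_{\rho,B}$ define

$$
h'=\begin{cases}h(0)&\text{on }[0,\alpha],\\ h(0)+(1-\alpha)(h-h(0))&\text{on }(\alpha,M'],\\0&\text{on }(M',\infty).\end{cases}
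$$

Then $|h'(s)-h(0)|\le(1-\alpha)\min(s,M')^\rho$, and $\sup_h\|h'-h\|\to0$ as $\alpha\to0$.

Let $t(s)$ be the mass that $P_{h'}$ puts above $(s/c)^{-\gamma_0}$. This distribution has the form (1.1) with

$$
\gamma=\gamma_0+d_nh(0),\qquad\eta(t(s))=d_n\big(h'(s)-h(0)\big).
$$

Its von Mises function is $\gamma_0$ for $s>M'$ and $\gamma_0+O(d_n)$ elsewhere. So $t(s)=st_n(1+o(1))$ uniformly for $s\in[\alpha,c]$. By (5.12),

$$
u(t(s))\ge(1-o(1))\,d_n\min(s,M')^\rho
$$

on this interval, while $\eta(t(s))=0$ for $s\le\alpha$. Hence, for large $n$, all the distributions $P_{h'}$ belong to $\mathscr F$.

Given a possibly randomized estimator $\hat\gamma_n$, project $(\hat\gamma_n-\gamma_0)/d_n$ onto $[-B,B]$ and round it to a finite grid of mesh $\delta$. Apply (5.10) to $\ell(\cdot/\lambda)$, and transfer the resulting rule to the white noise model by Theorem 2.1. This yields

$$
R_B(\ell(\cdot/\lambda),\gamma_0)\le\liminf_n r_n+\ell\big(\delta/(\lambda-1)\big)+\sup_h\|h'-h\|/\gamma_0 .
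$$

Let $\delta,\alpha\to0$, then $B\to\infty$, and finally $\lambda\downarrow1$ and $\gamma_0\uparrow\gamma^+$. By Proposition 3.1, $\liminf r_n\ge R(\ell,\gamma^+)$.

*Step 2: local estimators.* Fix $B\in\mathbb N$, $\sigma>\gamma^+$ and $\tau>0$. There is an estimator $T$ with finitely many values, say $m$, whose maximal risk on $\mathscr H_{\rho,B}$ at noise level $\sigma$ is at most $R(\ell,\sigma)+\tau$. To obtain it, take a nearly minimax estimator for the loss $\ell(\lambda\,\cdot)$ with $\lambda$ close to 1, project it onto $[-B,B]$, round it, and use (5.10) and Proposition 3.1(ii). By adding independent noise, $T$ can be used with the same risk at every noise level $\gamma_0\le\sigma$.

Put $M=B^{1/\rho}$, $n'=\lfloor M/d_n^2\rfloor$ and $c=n'd_n^2$, so that $c\le M$ and $c\to M$. Let $\gamma_0$ lie within $Bd_n$ of $[\gamma_1-\varepsilon,\gamma^+]$. Consider functions $h$ that vanish on $(c,\infty)$ and satisfy

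$$
|h(0)|\le B,\qquad|h(s)-h(0)|\le s^\rho+o(1)\quad\text{for }0<s\le c, \tag{5.13}
$$

where $o(1)$ is a given null sequence. These functions are uniformly bounded in $L_2$ and $L_\infty$. Each is within $L_2$ distance $o(1)$ of a member of $\mathscr H_{\rho,B}$ with the same value at 0.

Theorem 2.1, with sample size $n'$, therefore turns $T$ into a rule $T_{n,\gamma_0}$ with $m$ values such that

$$
E_{P_h^{n'}}\,\ell(|T_{n,\gamma_0}-h(0)|)\le R(\ell,\sigma)+\tau+o(1), \tag{5.14}
$$

uniformly in $\gamma_0$ and in $h$ satisfying (5.13).

*Step 3: the largest observations.* Write $X_i=F^{-1}(1-U_i)$ with independent uniform $U_i$, and let $v=U_{n'+1:n}$. Since $n'/n\sim Mt_n$, there are events $A_n=\{v\le(M+o(1))t_n\}$, not depending on $F$, whose probability tends to 1.

Given $v$, on $A_n$, the ratios $X_{n-i+1:n}/X_{n-n':n}$, $1\le i\le n'$, taken in random order, are i.i.d. with upper quantile function

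$$
t^{-\gamma}\exp\Big(\int_t^1\frac{\eta(vs)}s\,ds\Big).
$$

Suppose $|\gamma-\gamma_0|\le Bd_n$, and let $t(s)$ be the probability that such a ratio exceeds $(s/c)^{-\gamma_0}$. Then their law is $P_h$ with

$$
h(0)=(\gamma-\gamma_0)/d_n,\qquad h(s)=h(0)+\eta(vt(s))/d_n\quad\text{for }0<s\le c.
$$

By (5.12), eventually $|h|\le2B+1$. The von Mises function is then at most $\gamma_0+(2B+1)d_n$, so

$$
t(s)\le(s/c)^{\gamma_0/(\gamma_0+(2B+1)d_n)}\le s/c+o(1).
$$

Hence $vt(s)/t_n\le s+o(1)$, and (5.12) shows that $h$ satisfies (5.13). All these bounds are uniform in $F$, $\gamma_0$ and $s$.

*Step 4: the global estimator.* Let $j=\lfloor d_n^{-2}\rfloor$. Let $\bar\gamma$ be the Hill estimator $j^{-1}\sum_{i\le j}\log(X_{n-i+1:n}/X_{n-j:n})$, projected onto $[\gamma_1-\varepsilon,\gamma^+]$. With $w=U_{j+1:n}$, the Hill estimator can be written as

$$
\frac1j\sum_{i=1}^j\int_0^{E_i}\big(\gamma+\eta(we^{-x})\big)\,dx,
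$$

where the $E_i$ are i.i.d. standard exponential and independent of $w$. Let $\bar E$ be their average. On $\{w\le2t_n\}$, (5.12) gives for large $n$

$$
|\bar\gamma-\gamma|\le\gamma^+|\bar E-1|+2^{\rho+1}d_n\bar E.
$$

The complement of this event has probability exponentially small in $j$, and always $|\bar\gamma-\gamma|\le2\varepsilon$. Therefore

$$
C_q:=\limsup_n\sup_{F\in\mathscr F}E_F\big|(\bar\gamma-\gamma)/d_n\big|^q<\infty\quad\text{for all }q\ge1. \tag{5.15}
$$

Define $\gamma^\circ=d_n[\bar\gamma/d_n]_V$, which has finitely many possible values, and put

$$
\hat\gamma_n=\gamma^\circ+d_nT_{n,\gamma^\circ},
$$

where $T_{n,\gamma^\circ}$ is applied to the ratios of Step 3. By (5.9), $\gamma^\circ$ equals $\gamma^*=d_n[\gamma/d_n]_V$ except with probability $(1+C_1)/(2B)+o(1)$. The point $\gamma^*$ is independent of the sample, and $|\gamma-\gamma^*|\le Bd_n$. Step 3 and (5.14) thus bound the maximal risk of $\hat\gamma_n$ by

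$$
R(\ell,\sigma)+\tau+(1+C_1)/(2B)+o(1).
$$

The randomization can be removed. Given the order statistics, $\hat\gamma_n$ takes at most $2Bm$ values. On $A_n$ there are no ties among the $n'$ largest observations. The order in which they occur in the sample is uniform on $n'!$ permutations and independent of the order statistics. A function of this permutation reproduces the conditional law of $\hat\gamma_n$ up to total variation $2Bm/n'!\to0$.

Letting $B\to\infty$, $\tau\to0$ and $\sigma\downarrow\gamma^+$ gives $\limsup r_n\le R(\ell,\gamma^+)$, also for nonrandomized estimators.

*Step 5: general losses.* Bounded losses reduce to the case $\ell\le1$. For unbounded $\ell$, the lower bound follows from the result for $\ell\wedge L$ and Proposition 3.1(iii).

For the upper bound, take asymptotically minimax estimators for the loss $\ell\wedge\ell(2J)$ and project them onto $[\bar\gamma-Jd_n,\bar\gamma+Jd_n]$. By (5.11) and (5.15), their limiting maximal risk is at most $R(\ell,\gamma^+)$ plus a term that tends to 0 as $J\to\infty$. ∎
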